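# Demand Selection on One Tour for Every Fleet and Every Emission Quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transporter facing an emission quota can plan its routes once and then delete deliveries until the quota is met. Najar, Barth and Strozecki study how to delete optimally. We ask which plan should be given to the deletion step when neither the quota nor the fleet is known. For metric distances and unit packages, we show that any tour can be modified in polynomial time, at the cost of a factor $1+\varepsilon$ in length, so that its shortcuts work for all fleets and all quotas. They deliver an $\Omega(\sqrt\varepsilon)$ fraction of the optimum within the quota, and as much as the optimum within $O(1/\varepsilon)$ times the quota. In general, multiplying the quota by $\alpha\ge1$ gives the fraction $\min\{1,\Omega(\sqrt{\alpha\varepsilon})\}$. This whole trade-off is optimal up to a constant factor, even for one vehicle.

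## 1 Introduction

Emission quotas can force a transporter to give up some deliveries. Quotas and available vehicles may change more often than customers do, so it is useful to have a plan that survives such changes.

Najar, Barth and Strozecki [14] split this **demand selection** problem into an **assignment layer**, which chooses packages and vehicles, and a **routing layer**, which orders the stops. To avoid repeated calls to the routing layer, they introduce SHORTCUT: one routing is computed, and packages are then removed from it. They solve SHORTCUT by dynamic programming for a bounded number of vehicle types. They also show that, starting from a routing of minimum emission, it may omit half of the packages when one omission suffices.

This raises a question that they do not ask. *Is there a better plan to start from, and how much longer than the shortest one must it be?* If the plan ties each package to a vehicle, no bounded increase of the quota recovers the optimum (Appendix A.2). We therefore fix only the order of the destinations, and let every vehicle shortcut this one tour.

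**Related Works.** Cutting one tour into routes is a classical method for identical vehicles [9]. In the universal traveling salesman problem, one tour must be good on every subset of destinations, and a loss of $\Omega(\log d)$ on $d$ destinations is unavoidable [8]. Constant factors are known for a priori tours with nested scenarios [15]. In these two problems the subsets are imposed, whereas in demand selection the transporter chooses them.

The closest results concern incremental solutions. Concatenating routes of doubling lengths, as for minimum latency [1] and incremental $k$-MST [12], gives a tour whose first $k$ stops are within a constant factor of the best $k$ stops, for all $k$. This settles our question for one vehicle, provided that both the quota and the tour length may grow by a constant factor. For a hard budget, Disser, Griesbach, Klimm and Lutz [4] observe that prefixes of an incremental tree have no bounded ratio. Trading a factor $1+\varepsilon$ in weight for a stretch of $O(1/\varepsilon)$ is familiar from light shortest-path trees [11].

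We use the doubling idea of [1]. The idea of dropping part of a route to gain slack comes from orienteering [2], and Lemma 5 adapts an exchange argument from preemptive scheduling [7].

**Our Contributions.** From the distances and an arbitrary tour $T$, we build a tour $T^*$ at most $1+\varepsilon$ times longer, with two properties.

- Every routing can be replaced by shortcuts of $T^*$ so that *each* vehicle keeps its exact load and travels $O(1/\varepsilon)$ times as far (Theorem 1).
- For every fleet, a greedy algorithm finds shortcuts of $T^*$ that respect the quota *exactly* and deliver an $\Omega(\sqrt\varepsilon)$ fraction of the optimum (Theorem 2).

Theorem 3 gives the trade-off between these two cases, and Theorem 4 shows that it is tight. In particular, a tour one percent longer than the shortest guarantees a constant fraction of the optimum, while the shortest tour may keep only an $O(1/\sqrt d)$ fraction. We know of no earlier bound for a tour that is independent of the fleet, or for one whose length is close to optimal.

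## 2 Problem Setting

We use the model of [14]. The hub is $0$ and the destinations are $1,\dots,d$. We assume that the distance matrix $D$ is integral and symmetric and satisfies the triangle inequality. Each destination $x$ has positive **radius** $\rho(x)=D[0,x]$ and receives one unit. A splittable quantity, given in unary, is represented by several destinations at the same place.

A **route** $r$ is a list of distinct destinations, traveled from the hub and back. Its **load** $|r|$ is the number of its destinations, and its **length** is $\operatorname{len}(r)$. Its **span** $\operatorname{sp}(r)$ is its length without the two hub edges. For every $x\in r$,
$$2\rho(x)\le \operatorname{len}(r)\le 2\rho(x)+2\operatorname{sp}(r).\tag{1}$$

A **subroute** is obtained by deleting destinations, which increases neither length nor span. By **cutting $r$ into $N$ parts**, we mean dividing its span into $N$ equal intervals and keeping the most populated one. The result has span at most $\operatorname{sp}(r)/N$ and load at least $|r|/N$. A **tour** is a route containing all destinations.

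A vehicle $v$ has an integer capacity $Cap_v$, an emission factor $Ef_v\ge0$ and a cost factor $Cf_v\ge 0$. A **routing** $R$ gives the vehicles disjoint routes $R_v$ with $|R_v|\le Cap_v$. Its emission is $\sum_v Ef_v\operatorname{len}(R_v)$, and its cost is defined in the same way with $Cf_v$. For a given fleet, $S(Q)$ denotes the largest number of packages delivered by a routing of emission at most $Q$.

**Routing Layer.** This layer runs once. It knows neither the fleet nor the quota, and it outputs a tour.

**Assignment Layer.** A routing **follows** a tour $T$ if all its routes are subroutes of $T$. This layer receives the fleet and the quota and chooses such a routing. We write $S_T(Q)$ for the largest number of packages delivered by a routing that follows $T$ and has emission at most $Q$. For one vehicle of capacity $d$, this is the value obtained by SHORTCUT on $T$.

For a set $A$ of destinations, let $f_A(k)$ be the minimum length of a route of load $k$ in $A$. We use two known polynomial-time algorithms.

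- Garg's 2-approximation for $k$-TSP [6] gives a route of load $k$ in $A$ of length at most $2f_A(k)$.
- The $(2+\delta)$-approximation for orienteering [3] gives a closed walk from the hub, within a prescribed length, that visits at least a third of the largest possible number of vertices. By binary search on the length, it gives a route of load $k$ in $A$ of length at most $f_A(3k)$, whenever $3k\le|A|$.

All constants hidden in $O$ and $\Omega$ are absolute.

## 3 Solving the Routing Layer Once

Fix a tour $T$ and $\varepsilon\in(0,1]$, and put $\eta=\varepsilon/1740$. We group destinations by radius. In each group we protect a few routes that will meet hard quotas, and we move some dense routes to the front of the tour.

### 3.1 Rings

The **ring** $A_a$ is the set of destinations with $2^{a-1}<\rho(x)\le2^a$. We only consider nonempty rings. A nonempty route in $A_a$ has length greater than $2^a$. We write $r^a$ for the subroute of $r$ formed by its destinations in $A_a$.

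A **walk** is a list of stops, with repetitions allowed. We parametrize it by distance traveled and interpolate $\rho$ linearly along each edge, so that $\rho$ is 1-Lipschitz. Let $\mu_a(W)$ be the length of the part of the walk $W$ on which $2^{a-2}<\rho\le2^{a+1}$. Then $\sum_a\mu_a(W)$ is at most three times the length of $W$.

**Lemma 1.** *Let $W$ be a walk from $x$ to $y$, where one endpoint may be the hub, and suppose $2^{a-1}<\max\{\rho(x),\rho(y)\}\le2^a$. Then $D[x,y]\le8\mu_a(W)$. Consequently, every route $r$ satisfies*
$$\operatorname{len}(r^a)\le8\mu_a(r)\qquad\text{and}\qquad\sum_a\operatorname{len}(r^a)\le24\operatorname{len}(r).$$

*Proof.* If the radius stays in $(2^{a-2},2^{a+1}]$, then $\mu_a(W)$ is the length of $W$. Otherwise $W$ joins an endpoint in $A_a$ to a radius outside this interval. Then $\mu_a(W)\ge2^{a-2}$, while $D[x,y]\le2^{a+1}$. For the consequence, apply this bound to each edge of $r^a$. ∎

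### 3.2 Witnesses for Hard Quotas

Under a hard quota, even a small increase in length can make a route useless. The next lemma provides routes with no increase at all. Its variant (b) keeps a $1/N$ fraction of the load while rearranging only an $O(1/N^2)$ fraction of the length.

**Lemma 2.** *Let $U$ be a route with destination set $A$, let $\Lambda>0$, and let $N\ge1$ be an integer. We can compute in polynomial time disjoint routes in $A$, called **witnesses**, with the following property. For every nonempty route $r$ in $A$ with $\operatorname{len}(r)\le\Lambda$, some witness or single-destination route in $A$ has length at most $\operatorname{len}(r)$ and load $\Omega(|r|/N)$. In addition, we can require either one of the following.*

*(a) The witnesses have total span at most $\Lambda/N$.*

*(b) The witnesses that are not subroutes of $U$ have total span at most $36\operatorname{len}(U)/N^2$.*

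*Proof.* A single destination of $r$ suffices if $|r|<27$, so assume $|A|\ge27$. Let $J$ be the largest integer with $3^{J+1}\le|A|$. For $0\le j\le J$, compute a route $C_j$ of load $3^j$ and length at most $f_A(3^{j+1})$.

Set $P_J=C_J$. For $j=J,\dots,1$, split $P_j$ into three consecutive subroutes of equal load, and call the middle one $M_j$. Let $P_{j-1}$ be the shortest among these three routes and $C_{j-1}$. Put $B_j=\operatorname{len}(P_j)$ and $\Delta_j=B_j-B_{j-1}$. Then $\Delta_j\ge0$ and $B_j\le f_A(3^{j+1})$.

If $P_j$ reaches the end of its first third after distance $t$, then this third, as a route, has length at most $2t$. Hence $t\ge B_{j-1}/2$. The same holds for the last third, traveled backwards. Therefore
$$\operatorname{sp}(M_j)\le\Delta_j .$$
Since $\operatorname{len}(M_j)\ge B_{j-1}$, inequality (1) gives
$$B_{j-1}-2\Delta_j\le2\rho(x)\le B_j\qquad(x\in M_j).\tag{2}$$

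We process the even indices $j\ge2$ with $B_j\le\Lambda$ in increasing order. For each, we choose a witness inside $M_{j-1}$ or $M_j$, of length at most $B_j$ and load at least $3^{j-2}/(4N)$. This gives the required property. Indeed, for $|r|\ge27$, take the even $j$ with $3^{j+1}\le|r|<3^{j+3}$. Then $B_j\le\operatorname{len}(r)$.

Before step $j$, the earlier witnesses contain at most $3^{j-3}+3^{j-5}+\cdots<3^{j-2}/2$ destinations. Delete these from $M_{j-1}$ and $M_j$, and call the results $X$ and $Y$. Both have load at least $3^{j-2}/2$. The **default choice** is to cut $Y$ into $N$ parts, which gives a valid witness of span at most $\Delta_j/N$. Always making this choice proves (a), since the $\Delta_j$ involved sum to at most $\Lambda$.

For (b), we make the default choice when $\Delta_j=0$. Otherwise we first look for a witness along $U$. Put $\Gamma_j=B_j-B_{j-2}$. By (2), the **slack** $B_j-2\rho(x)$ of each $x\in X$ lies in $[\Delta_j,3\Gamma_j]$. Call $x$ *tight* if its slack is at most $\Gamma_j/2$, and *loose* otherwise. Let $X'$ be the larger of the two classes. Put $u=\Delta_j/4$ if $X'$ is the tight class, and $u=\Gamma_j/4$ otherwise. Every point of $X'$ has slack at least $2u$.

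Cover $X'$ by disjoint arcs of $U$ of length $u$, starting each arc at the first uncovered point of $X'$. Only the last arc can be truncated. By (1), the points of $X'$ in one arc form a subroute of $U$ of length at most $B_j$. If there are at most $N$ arcs, the most populated one gives a valid witness. Otherwise we say that $j$ *fails*, and we make the default choice.

It remains to bound the sum of $\Delta_j$ over the failures. For an interval $I$, let $\nu(I)$ be the length of the part of $U$ on which $2\rho\in I$. A failure gives $N$ disjoint arcs of length $u$. On each of them, $2\rho$ differs from its initial value by at most $2u$.

If $j$ fails with the tight class, then $2\rho$ stays in $[B_{j-2},B_j)$ on these arcs. Thus $\nu([B_{j-2},B_j))\ge N\Delta_j/4$. These intervals are disjoint for distinct even $j$, so such failures contribute at most $4\operatorname{len}(U)/N$.

If $j$ fails with the loose class, then $2\rho$ stays in $I_j=[B_j-4\Gamma_j,B_j]$. Thus $\nu(I_j)\ge N|I_j|/16$. We now use the covering argument of the Hardy–Littlewood maximal inequality [10]. A minimal subfamily of these intervals with the same union covers no point three times. Hence the union has measure at most $32\operatorname{len}(U)/N$. It contains the corresponding intervals $[B_{j-1},B_j)$, which are disjoint and have lengths $\Delta_j$.

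The failures therefore satisfy $\sum\Delta_j\le36\operatorname{len}(U)/N$, which proves (b). ∎

### 3.3 Construction of the Tour

Put $m_a=\mu_a(T)$. We have $\sum_a m_a\le3\operatorname{len}(T)$ and $2^a<\operatorname{len}(T^a)\le8m_a$. A ring is **light** if $m_a\le2^a/\sqrt\eta$, and **heavy** otherwise.

*Witnesses.* In each ring, apply Lemma 2 with $U=T^a$ and $\Lambda=12\cdot2^a$.

- In a light ring, use variant (b) with $N_a=\lceil1/\sqrt\eta\rceil$, and **mark** the witnesses that are not subroutes of $T$.
- In a heavy ring, use variant (a) with $N_a=\lceil2^a/(\eta m_a)\rceil$, and mark all witnesses.

In both cases $N_a\le2/\sqrt\eta$, and the marked witnesses of the ring have total span at most
$$288\min\{2^a,\eta m_a\}.\tag{3}$$

*Dense routes.* A **budget** of ring $a$ is a power of two $b$ with $2^a\le b\le\eta m_a$. Light rings have no budget. For each budget, we run Garg's algorithm for all loads and keep the route $G_b$ of largest load among those of length at most $2b$. It may be empty. Its load is at least that of every route in $A_a$ of length at most $b$.

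Let $E_a$ be the walk that lists the routes $G_b$ by increasing $b$, without the hub. Its part up to the end of $G_b$ has length at most $4b$, even when closed through the hub.

*Detours.* For each marked witness $Z$ of ring $a$, let $x$ be the first stop of $E_a$ that belongs to $Z$. If there is none, let $x$ be any stop of $T$ that belongs to $Z$. Replace this stop by the list $x,Z,x$. This adds at most $2\operatorname{sp}(Z)$ to the length. Call the resulting walks $E_a^+$ and $T^+$.

*Service order.* Let $W$ be the closed walk that travels each $E_a^+$ from the hub and back, and then travels $T^+$. A destination of a marked witness $Z$ is **served** in the inserted copy of $Z$. Every other destination is served at its first stop in $W$. The tour $T^*$ lists the destinations in the order in which they are served.

The construction takes polynomial time. By (3),
$$\operatorname{len}(T^*)\le\operatorname{len}(T)+\sum_a(4+576)\eta m_a\le(1+\varepsilon)\operatorname{len}(T).$$

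Every witness is a subroute of $T^*$. For marked witnesses this holds by construction. An unmarked witness is a subroute of $T$ in a light ring, so none of its destinations has moved.

### 3.4 Blocks

A destination of $A_a$ is served in $E_a^+$ or in $T^+$. Let $t(x)$ be the value of $\mu_a$ on the prefix of that walk ending where $x$ is served. A **block** of ring $a$ is a maximal set of destinations of $A_a$ that are served in the same walk and have the same value $\lfloor t(x)/2^a\rfloor$. Its **price** is $12\cdot2^a$. The blocks partition the destinations and satisfy three bounds.

- **(B1)** Ring $a$ has $O(m_a/2^a)$ blocks. Indeed, $E_a^+$ has length $O(m_a)$. Only the detours of rings $a-1$, $a$ and $a+1$ count in $\mu_a(T^+)$, and by (3) they add $O(2^a)=O(m_a)$.
- **(B2)** The route $G_b$ meets $O(b/2^a)$ blocks. Its destinations are all served in a prefix of $E_a^+$ of length $4b+O(2^a)$, because each detour is inserted at the first stop that belongs to its witness.
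- **(B3)** A marked witness meets $O(1)$ blocks, by (3).

**Lemma 3.** *The length of a subroute of $T^*$ is at most the total price of the blocks it meets.*

*Proof.* Charge each edge of the subroute to the block of an endpoint of larger radius. Consider a block of ring $a$, and let $x$ and $y$ be its first and last destinations on the subroute. The edge entering $x$ and the edge leaving $y$, if charged to this block, have length at most $2\cdot2^a$ each.

All other edges charged to the block lie between $x$ and $y$. They shortcut edge-disjoint parts of the walk between the stops serving $x$ and $y$, and $\mu_a$ is less than $2^a$ on this walk. By Lemma 1, their total length is at most $8\cdot2^a$. ∎

Let $p_a(y)$ be the total size of the $y$ largest blocks of ring $a$, or $|A_a|$ if there are fewer than $y$ blocks.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha\ge1$ and $\gamma=\min\{1,c_0\sqrt{\alpha\varepsilon}\}$. For every nonempty route $r$ in $A_a$ and every integer $y\ge\alpha\operatorname{len}(r)/2^a$, we have $p_a(y)\ge\gamma|r|$.*

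*Proof.* Put $\ell=\operatorname{len}(r)>2^a$, $n=|r|$ and $\sigma=\eta m_a/\ell$. If $z$ blocks contain $n'$ destinations, then averaging gives $p_a(y)\ge\min\{1,y/z\}\,n'$. Applied to the whole ring with (B1), this yields
$$p_a(y)\ge\min\{1,\Omega(\alpha\eta/\sigma)\}\,n .$$
This suffices when $\sigma\le\sqrt{\alpha\eta}$, which always holds in a light ring. We may therefore assume that $\sigma>\sqrt{\alpha\eta}$ and that the ring is heavy.

If $\sigma\ge2$, the power of two $b\in[\ell,2\ell)$ is a budget, and $|G_b|\ge n$. By (B2), $p_a(y)\ge\min\{1,\Omega(\alpha)\}\,n$. This suffices because $\alpha\ge\sqrt{\alpha\eta}$.

If $\sigma<2$, it is enough to find $\Omega(\sigma n)$ destinations in $O(\ell/2^a)$ blocks. There are two cases.

- Suppose $\eta m_a\ge4\cdot2^a$. The largest budget $b$ satisfies $b\ge4\cdot2^a$ and $\sigma\ell/2<b<2\ell$. Cutting $r$ into $\lceil2\ell/b\rceil$ parts gives a route of load $\Omega(\sigma n)$ and length at most $b/2+2\cdot2^a\le b$. Hence $|G_b|=\Omega(\sigma n)$, and (B2) applies.
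- Suppose $\eta m_a<4\cdot2^a$, so that $N_a=O(2^a/(\eta m_a))$. Cutting $r$ into $\lceil\ell/2^a\rceil$ parts gives a route of load $\Omega(2^an/\ell)$ and length at most $3\cdot2^a$. Lemma 2 gives a marked witness or a single destination of load $\Omega(2^an/(\ell N_a))=\Omega(\sigma n)$. It meets $O(1)$ blocks by (B3). ∎

## 4 Methods for the Assignment Layer

By Lemma 3, the assignment layer only has to decide how many packages each vehicle takes from each block.

### 4.1 Sharing the Blocks

Several vehicles may need the same large blocks. One extra block per vehicle and ring resolves this conflict.

**Lemma 5.** *Let $s_1\ge s_2\ge\cdots\ge0$ be supplies, finitely many of them positive, and let $p(y)=s_1+\dots+s_y$. Give each vehicle a request $n_v\ge0$ and an integer $y_v\ge1$. Suppose that*
$$\sum_{v\in V'}n_v\le p\Big(\sum_{v\in V'}y_v\Big)$$
*for every set $V'$ of vehicles. Then all requests can be met simultaneously, with each $v$ drawing from at most $y_v+1$ supplies. The amounts are integers if the supplies and requests are.*

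*Proof.* We use induction on the number of positive requests. Take $v$ with $n_v>0$, and put $w_i=s_{i+1}+\dots+s_{i+y_v}$. Since $w_0\ge n_v$ and $w_i$ is eventually zero, some $i\ge1$ satisfies $w_{i-1}\ge n_v>w_i$. Give $v$ all of $s_{i+1},\dots,s_{i+y_v}$, and the amount $n_v-w_i$ from $s_i$.

What remains of $s_i$ is at least $s_i-(w_{i-1}-w_i)=s_{i+y_v}$. So the list stays sorted after we delete the $y_v$ exhausted supplies. Its $z$-th prefix sum is $p(z)$ for $z<i$, and $p(z+y_v)-n_v$ for $z\ge i$. The hypothesis for a set $V'$ of other vehicles follows from the old hypothesis for $V'$ in the first case, and for $V'\cup\{v\}$ in the second. ∎

**Lemma 6.** *Let $R$ be a routing, and let $\alpha$ and $\gamma$ be as in Lemma 4. The blocks can be shared fractionally so that each vehicle $v$ receives exactly $\gamma|R_v^a|$ packages from each ring $a$, and uses blocks of total price at most $864\alpha\operatorname{len}(R_v)$. If $\gamma=1$, the amounts are integers.*

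*Proof.* Fix a ring $a$. For each vehicle visiting it, put $n_v=\gamma|R_v^a|$ and $y_v=\lceil\alpha\operatorname{len}(R_v^a)/2^a\rceil$. For any nonempty set of these vehicles, the concatenation of their routes $R_v^a$ is a route in $A_a$ whose length is at most the sum of their lengths. Lemma 4, applied to this route, gives the hypothesis of Lemma 5.

Vehicle $v$ thus uses at most $y_v+1\le3\alpha\operatorname{len}(R_v^a)/2^a$ blocks of the ring. Their total price is at most $36\alpha\operatorname{len}(R_v^a)$. We sum over the rings using Lemma 1. ∎

For a suitable $\alpha=O(1/\varepsilon)$ we have $\gamma=1$. Each vehicle can then visit its packages in the order of $T^*$, and Lemma 3 gives the following result.

**Theorem 1.** *For every fleet and every routing $R$, there is a routing $R'$ following $T^*$ such that, for every vehicle $v$,*
$$|R'_v|=|R_v|\qquad\text{and}\qquad\operatorname{len}(R'_v)\le O(1/\varepsilon)\operatorname{len}(R_v).$$
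*In particular, $R'$ omits as many packages as $R$, and both its emission and its cost are at most $O(1/\varepsilon)$ times those of $R$.*

### 4.2 Greedy Selection

We are now given a fleet, a quota $Q$ and a factor $\alpha\ge1$. The **weight** of a pair formed by a vehicle $v$ and a block is $Ef_v$ times the price of the block. The pair is **affordable** if its weight is at most $\alpha Q$. Its **gain** is the minimum of the remaining capacity of $v$ and the number of unassigned packages in the block.

The algorithm repeatedly takes an affordable pair of positive gain with the smallest ratio of weight to gain, and assigns that many packages of the block to the vehicle. It stops when no such pair remains, or just after the total weight exceeds $\alpha Q$. It then returns the candidate that delivers the most packages among the following:

- the assignments of all steps but the last;
- the assignment of the last step alone;
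- for each vehicle $v$ and each witness or single-destination route $Z$ with $Ef_v\operatorname{len}(Z)\le\alpha Q$, the routing in which $v$ alone serves $\min\{Cap_v,|Z|\}$ destinations of $Z$.

All routes are ordered by $T^*$. Every candidate has emission at most $\alpha Q$, by Lemma 3 and because witnesses are subroutes of $T^*$.

**Theorem 2.** *For every fleet, every quota $Q$ and every $\alpha\ge1$, this algorithm computes in polynomial time a routing that follows $T^*$, has emission at most $\alpha Q$, and delivers $\Omega(\min\{1,\sqrt{\alpha\varepsilon}\})\,S(Q)$ packages.*

*Proof.* Let $R$ be a routing of emission at most $Q$ that delivers $S(Q)>0$ packages. Call a delivery by $v$ in ring $a$ *near* if $12\cdot2^aEf_v\le\alpha Q$, and *far* otherwise.

Suppose first that at least half of the deliveries are far. For each of them, $Ef_v>0$ and
$$2^aEf_v<Ef_v\operatorname{len}(R_v)\le Q\le\alpha Q<12\cdot2^aEf_v .$$
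It follows that $\alpha<12$ and that $v$ emits more than $Q/12$. So at most $11$ vehicles make far deliveries, each in at most $4$ rings. Hence some $R_v^a$ has load at least $S(Q)/88$ and length less than $12\cdot2^a$. By Lemma 2, a candidate of the third kind delivers $\Omega(|R_v^a|/N_a)=\Omega(\sqrt\varepsilon)\,S(Q)$ packages. This suffices since $\alpha<12$.

Suppose now that at least half of the deliveries are near. Delete the far ones and apply Lemma 6. We obtain a fractional allocation of $F\ge\gamma S(Q)/2$ packages that respects the capacities. It uses only affordable pairs, of total weight at most $864\alpha Q$.

Let $H$ be the number of packages assigned by all the greedy steps. Reduce the fractional allocation until it fits the capacities and block contents left at the end of these steps. This removes at most $H$ for the vehicles and at most $H$ for the blocks, so an amount $F'\ge F-2H$ remains.

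If $F'>0$, some pair with a positive remaining amount has a ratio of weight to amount at most $864\alpha Q/F'$. Its gain is at least this amount throughout the algorithm, including at the end. So the algorithm stopped by exceeding the weight $\alpha Q$, and each of its steps had ratio at most $864\alpha Q/F'$. This gives $\alpha Q<864\alpha QH/F'$, and hence $F'<864H$.

In all cases $H\ge F/866$, and one of the first two candidates delivers at least $H/2$ packages. ∎

We apply Theorem 1 when $\alpha$ is at least its factor $O(1/\varepsilon)$, and Theorem 2 otherwise. This proves our main result.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Given $D$, a tour $T$ and $\varepsilon\in(0,1]$, we can compute in polynomial time a tour $T^*$ with $\operatorname{len}(T^*)\le(1+\varepsilon)\operatorname{len}(T)$ such that, for every fleet, every quota $Q$ and every $\alpha\ge1$,*
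$$S_{T^*}(\alpha Q)\ \ge\ \min\{1,c\sqrt{\alpha\varepsilon}\}\;S(Q).$$

## 5 Discussion

Up to constant factors, one call to the routing layer is enough for demand selection, provided that the vehicle assignment stays free and the tour may be slightly longer than optimal. Theorems 3 and 4 determine what this extra length buys: the guaranteed fraction of deliveries grows as its square root.

Our constants are large and we have not optimized them, so we make no claim about practical performance. Theorem 1 converts a given routing and does not find an optimal assignment; the selection algorithm we provide is that of Theorem 2. We leave open the case of unsplittable quantities, and whether a better trade-off holds in the Euclidean plane.

## A Limits to Planning Before the Quota

### A.1 Optimality of the Trade-off

**Theorem 4.** *For every integer $s\ge2$, there is an instance with $d=2s^2-1$ destinations, one vehicle of capacity $d$ and a quota $Q$, with the following property. For all $\varepsilon\ge0$ and $\alpha\ge1$, every tour $T$ at most $1+\varepsilon$ times longer than the shortest satisfies*
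$$\frac{S_T(\alpha Q)}{S(Q)}\le\frac43\left(\frac{5\alpha}{s}+2\varepsilon s\right).$$

*Proof.* Let $n=s^2$. Take points $x_i$ and $z_i$, indexed modulo $n$, with $x_0$ as the hub. The *group* of $x_i$ is $i\bmod s$. Join two $x$-points by an edge of length $1/s$ if they are in the same group, and of length $1$ otherwise. Join $z_i$ to $x_i$ and to $x_{i+1}$ by edges of length $1/2$, which we call *regular*.

Let $D$ be the shortest-path metric, which becomes integral after scaling. Let the emission factor be $1$, and let $Q=2s$. Visiting the $x$-points group by group takes length $2s-1$. Hence $S(Q)\ge s^2-1\ge3s^2/4$.

We use vertex potentials, as in [13]. The *reduced length* of an edge is its length minus $1/2$ for each endpoint that is a $z$-point. Reduced lengths are nonnegative, and the length of a tour is $n$ plus its reduced length. The regular edges form the tour $x_0z_0x_1z_1\cdots$, of length $n$, which is therefore shortest.

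So $T$ has reduced length at most $\varepsilon n$. Every $xx$-edge and every irregular $xz$-edge has reduced length at least $1/s$, and thus $T$ has at most $\varepsilon s^3$ such edges. Counting degrees shows that $T$ has as many $zz$-edges as $xx$-edges. Hence $T$ has at most $2\varepsilon s^3$ irregular edges.

Consider a subroute of $T$ of length at most $\alpha Q$. It contains at most $\alpha Q$ of the $z$-points. Delete them. If any destination remains, we count the edges of the remaining route. At most $\alpha Q$ of them join different groups.

Each other edge shortcuts an arc of $T$ between two distinct points of one group, and these arcs are edge-disjoint. At most $2\varepsilon s^3$ of them contain an irregular edge. An arc with only regular edges has at least $2s$ edges, so there are at most $2n/(2s)=s$ such arcs.

The load of the subroute is therefore at most $2\alpha Q+s+2\varepsilon s^3\le5\alpha s+2\varepsilon s^3$. ∎

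For $0<\alpha\varepsilon<1$, the choice $s=\lceil\sqrt{\alpha/\varepsilon}\rceil$ bounds the ratio by $12\sqrt{\alpha\varepsilon}$. Theorem 3 is thus tight for every $\alpha$ and $\varepsilon$. Matching $S(Q)$ requires $\alpha\ge1/(144\varepsilon)$, so Theorem 1 is tight as well.

For $\varepsilon=0$ and $\alpha=1$, SHORTCUT on a shortest tour delivers only an $O(1/\sqrt d)$ fraction of the optimum. In the example of [14], which has many vehicles with exponentially different emission factors, it still delivers about half.

For one vehicle, no tour can do worse than this order of magnitude. By the Erdős–Szekeres theorem [5], any route of load $k$ has at least $\sqrt k$ destinations that appear in $T$ in the same or in the reverse order. They form a subroute of $T$ that is no longer than the given route.

### A.2 The Vehicle Assignment Cannot Be Fixed

Fix $\alpha\ge1$ and an integer $M>2\alpha$. Place two destinations on a line, on opposite sides of the hub, at distances $1$ and $M$. Take two vehicles of capacity $1$, with emission factors $1$ and $M$. Then $S(2)=1$. Also $S(4M)=2$, by sending the cleaner vehicle to the farther destination.

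Consider any initial routing from which we may only delete packages. If it gives the nearer destination to the cleaner vehicle, then delivering both packages emits at least $2M^2>\alpha\cdot4M$. Otherwise, each of its deliveries emits at least $2M>\alpha\cdot2$. So for one of the two quotas, SHORTCUT falls short of the optimum even when that quota is multiplied by $\alpha$.
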